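# Lifted bilinear comparisons for lattice norms: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stojnic's lifted comparison bounds the expected $\ell_p(\ell_q)$ norm of the exponential of the bilinear process $c\,y^TGx$ by that of the decoupled process $a\,h^Tx+b\,u^Ty$. It takes $a=b=c$, and its inner sums run over $y$ with $x$ fixed. We determine how far it extends to other norms. Throughout, $x\in\mathbb R^n$ and $y\in\mathbb R^m$ are unit vectors, the exponentials have mean one, $m,a^2,b^2,c^2$ are proportional to $n$, and factors $e^{o(n)}$ are ignored.

The comparison holds for all lattice norms if and only if, in the limit, $a,b\ge c$ and
$$(a^2-c^2)(b^2-c^2)\ge c^2(\sqrt n+\sqrt m)^2 .$$
Otherwise it fails by an exponential factor for an $\ell_p(\ell_1)$ norm with $p$ of order $n$ and $e^{O(n^2)}$ inner sums. At $a=b=c$ neither size can be reduced: for fixed $q\ge1$, the comparison holds with arbitrary inner sums whenever $p=o(n)$ or their number is $e^{o(n^2)}$.

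**Index Terms:** Random processes; comparison principles; lifting; lattice norms.

## 1 Introduction

The comparisons of Slepian, Chevet and Gordon [2, 3, 4] replace a Gaussian matrix by two Gaussian vectors. Stojnic [1] showed that this replacement also works for powers of nested partition functions, a procedure he calls lifting. Our subject is the largest class of norms for which it works.

Let $G\in\mathbb R^{m\times n}$, $h\in\mathbb R^n$ and $u\in\mathbb R^m$ have independent standard normal entries. For $\theta=(x,y)$ in $\mathcal S=S^{n-1}\times S^{m-1}$, put
$$\mathcal B_G(\theta)=e^{c\,y^TGx-c^2/2},\qquad \mathcal D_{h,u}(\theta)=e^{a\,h^Tx+b\,u^Ty-(a^2+b^2)/2}.$$
A *lattice norm* is a norm on the functions on a finite set $T\subset\mathcal S$ such that $|F|\le|F'|$ implies $\|F\|\le\|F'\|$. Examples are the *nested norms*
$$\|F\|=\Big(\sum_{j=1}^l\|F\|_j^p\Big)^{1/p},\qquad \|F\|_j=\Big(\sum_{\theta\in T}\mu_j(\theta)|F(\theta)|^q\Big)^{1/q},\tag{1}$$
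where $1\le p\le\infty$ and $1\le q<\infty$. We call the nonnegative measures $\mu_j$ *blocks*.

Suppose that $\mu_j$ is the counting measure on a row $\{x^{(j)}\}\times\mathcal Y$. In the notation of [1], set $p=1/c_3$, $q=1/(sc_3)$ and $a=b=c=\beta sc_3$, so that $s=p/q$. The two ends of the interpolation $\psi_*$ of [1] are then $e^{c^2}\mathbb E\|\mathcal B\|$ and $e^{c^2}\mathbb E\|\mathcal D\|$, and [1, Theorem 2] gives
$$\mathbb E\|\mathcal B\|\le\mathbb E\|\mathcal D\|.\tag{2}$$
For $s\le1$ the shape of the blocks is immaterial. For $s>1$ the interpolation contains a term of the wrong sign, which vanishes because the blocks are rows.

Later work added levels of lifting [6], more factors [7] and matrix variables [8]. Another extension of Chevet's theorem appears in [9], and bipartite free energies on standard spin sets are bounded or computed in [10, 11]. The closest general principle remains Kahane's [5], which needs sign conditions on second derivatives. We know of no earlier bilinear comparison that covers all lattice norms.

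We work in the regime
$$m/n\to\bar m,\qquad (a,b,c)/\sqrt n\to(\bar a,\bar b,\bar c),\tag{3}$$
with all limits positive and finite. With $\sigma_*=\sqrt n+\sqrt m$, the decisive condition is
$$\begin{pmatrix}a^2-c^2&c\sigma_*\\ c\sigma_*&b^2-c^2\end{pmatrix}\succeq0.\tag{4}$$
The presentation has three parts.

1. Under (4), inequality (2) holds for every lattice norm up to a factor $e^{O(\sqrt n\log n)}$ (Theorem 1).
2. If the limits in (3) violate (4), as they do when $a=b=c$, then (2) fails exponentially. The example is a nested norm with $q=1$, $s=O(n)$ and $l=e^{O(n^2)}$ (Theorem 2).
3. If $a=b=c$ and $q$ is fixed, then (2) holds up to $e^{o(n)}$ for arbitrary blocks, provided $s=o(n)$ or $l=e^{o(n^2)}$ (Theorem 3).

Condition (4) says that $(a^2-c^2)|x|^2+(b^2-c^2)|y|^2+2c\,y^TGx$ is convex when $\|G\|_{op}=\sigma_*$. The exponential of a convex quadratic form is a mixture of exponentials of linear forms. This is the Hubbard–Stratonovich device, used with a spectral shift in [12]. It suggests the threshold but does not prove it, since a norm may concentrate on atypical $\theta$ and on matrices with outlying singular values. We therefore choose a different mixture for each $\theta$, by the reverse water-filling rule of rate-distortion theory [13].

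The second part uses the resolvent method for spiked matrices, as in [14]. The third combines Eldan's decomposition of measures [15] with the bands of Subag and of Chen, Panchenko and Subag [16, 17].

## 2 A comparison form for all lattice norms

We assume (3), take $n$ large, and suppose by symmetry that $n\le m$. Constants never depend on $T$ or on the blocks. We use Gaussian concentration, the Gaussian Poincaré inequality, and $\mathbb E\|G\|_{op}\le\sigma_*$. We also use the Gibbs identity
$$\log\int e^fd\mu=\int f\,d\nu-\mathrm{KL}(\nu|\mu)+\mathrm{KL}(\nu|\mu_f),\tag{5}$$
where $\nu$ is a probability measure, $\mu_f$ is $e^f\mu$ normalized, and $\mathrm{KL}(\nu|\mu)=\int\log\frac{d\nu}{d\mu}d\nu$.

*Truncation.* By Jensen's inequality, both sides of (2) are at least $\|1\|$. Also $\|\mathcal B\|\le e^{c\|G\|_{op}}\|1\|$ and $\|\mathcal D\|\le e^{a|h|+b|u|}\|1\|$. By Cauchy–Schwarz, if $K$ is a large constant, an event of probability at most $e^{-Kn}$ contributes at most $e^{-n}\|1\|$ to either side. We may discard such events. In particular, we may assume that $\|G\|_{op}$, $|h|$ and $|u|$ are $O(\sqrt n)$.

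### 2.1 Bounding $\mathcal B$ pointwise

Write $G=U\Xi V^T$, where $\Xi$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_n$ and $U,V$ are independent Haar orthogonal matrices, independent of $\Xi$. Fix $\Xi$ with $\sigma_1=O(\sqrt n)$, and fix $\theta\in\mathcal S$.

Sort the indices $1,\dots,n$ into $J=O(\sqrt n)$ classes according to $\lfloor\sigma_i\rfloor$. Let $\mathcal H$ be the group that, for each class, applies one orthogonal map to both the $x$- and the $y$-coordinates of that class, and applies a further orthogonal map to $(y_i)_{i>n}$. Let $\mathcal A$ be the algebra of matrices commuting with $\mathcal H$. It contains the projections $\Pi_1,\Pi_2$ onto $\mathbb R^n,\mathbb R^m$. It also contains the symmetric matrix $M$ of the quadratic form $\sum_i\lfloor\sigma_i\rfloor x_iy_i$.

Write $\mathrm{tr}_iA=\mathrm{tr}(\Pi_iA)$ and set $S=\int_{\mathcal H}(g\theta)(g\theta)^Tdg\in\mathcal A$. Then $S\succeq0$, $\mathrm{tr}_iS=1$, and $\theta^TA\theta=\mathrm{tr}(AS)$ for all $A\in\mathcal A$. In particular,
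$$\log\mathcal B_\Xi(\theta)\le c\,\mathrm{tr}(MS)-c^2/2+c.\tag{6}$$

For $r=(r_1,r_2)$ in the box $[1,1+n/a^2]\times[1,1+m/b^2]$, define
$$d_1=\frac{r_1}{n+a^2r_1},\quad d_2=\frac{r_2}{m+b^2r_2},\quad \Delta=d_1\Pi_1+d_2\Pi_2,\quad R=\frac{r_1}n\Pi_1+\frac{r_2}m\Pi_2 .$$
With $\bar\theta=\Delta^{-1/2}\theta$ and $\bar S=\Delta^{-1/2}S\Delta^{-1/2}$, put
$$C=(\bar S-I)_+,\qquad N=\Delta^{1/2}(I-\bar S)_+\Delta^{1/2},\qquad \Sigma=S+N=\Delta^{1/2}(I+C)\Delta^{1/2}.$$
These matrices lie in $\mathcal A$, and $0\preceq N\preceq\Delta\preceq a^{-2}\Pi_1+b^{-2}\Pi_2$. Hence $r\mapsto(\mathrm{tr}_1\Sigma,\mathrm{tr}_2\Sigma)$ maps the box continuously into itself. By Brouwer's theorem we can choose $r$ with $r_i=\mathrm{tr}_i\Sigma$. Set
$$\epsilon_i=\mathrm{tr}_iN=r_i-1,\qquad \kappa=\tfrac12\log\frac{\det R}{\det\Sigma}.$$
We treat the two terms of $S=\Sigma-N$ in (6) separately.

#### 2.1.1 Bounding $\mathrm{tr}(M\Sigma)$

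Let $\gamma$ be the uniform mixture of the centered Gaussian laws with covariance $R$, as $r$ ranges over a $1/n$-grid in the box. Define
$$w(G)=\int e^{c\,y^TGx-c^2|x|^2|y|^2/2}\,\gamma(dx,dy).$$
By rotation invariance, $w(G)=w(\Xi)$.

Let $H\in\mathcal A$ be the spectral projection of $\bar S$ for the interval $(\sqrt n,\infty)$. Since $\mathrm{tr}\,\bar S=O(n)$, its rank is $O(\sqrt n)$. Let $\nu$ be the law of a Gaussian vector $\theta'=(x',y')$ with mean $\Delta^{1/2}H\bar\theta$ and covariance
$$\Sigma'=\Delta^{1/2}\big(I+(I-H)C\big)\Delta^{1/2}.$$
Because $H\bar SH=H(I+C)$, every $A\in\mathcal A$ satisfies
$$\mathbb E\,\theta'^TA\theta'=\mathrm{tr}(A\Sigma)+\mathrm{tr}(A\Delta^{1/2}H\Delta^{1/2})=\mathrm{tr}(A\Sigma)+O(\|A\|_{op}n^{-1/2}).\tag{7}$$

We have $\|\Sigma'\|_{op}=O(n^{-1/2})$. By the Poincaré inequality, $|x'|^2$ and $|y'|^2$ have variance $O(n^{-1/2})$. Together with (7), this gives $\mathbb E|x'|^2|y'|^2=r_1r_2+O(n^{-1/2})$.

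Next, $\log\det\Sigma'=\log\det\Sigma+O(\sqrt n\log n)$ and $\mathrm{tr}(R^{-1}\Sigma)=n+m$. By (7), the relative entropy of $\nu$ with respect to the centered Gaussian law with covariance $R$ is $\kappa+O(\sqrt n\log n)$. Moving $r$ to the grid and passing to the mixture adds at most $O(\log n)$. Applying (5) to $w$ now gives
$$c\,\mathrm{tr}(M\Sigma)\le\log w+\kappa+\tfrac{c^2}2r_1r_2+O(\sqrt n\log n).\tag{8}$$

#### 2.1.2 Bounding $\mathrm{tr}(MN)$

This is the only step that uses (4). That condition implies $ab\ge c\sigma_*$. Put $t_i=|N_{i,n+i}|$ for $i\le n$, $t=\sum_it_i$ and $\epsilon=\sqrt{\epsilon_1\epsilon_2}$. The bounds on $N$ and Cauchy–Schwarz give
$$t_i\le\frac1{ab},\qquad t\le\epsilon\le\frac{\sqrt{nm}}{ab}\le\frac{\sigma_*}c.$$
A density on $[0,\infty)$ of mass $t$ and height at most $1/(ab)$ has first moment at least $ab\,t^2/2$. Hence $\sum_i i\,t_i\ge c\sigma_*t^2/2$. Define
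$$\omega(G)=\frac1{\sigma_*}\sum_{i=1}^n\Big(\sigma_i-\sigma_*+\frac i{\sigma_*}\Big)_+ .$$
Then
$$-c\,\mathrm{tr}(MN)\le c\sum_i\sigma_it_i\le\omega+c\sigma_*t-\tfrac{c^2}2t^2\le\omega+c\sigma_*\epsilon-\tfrac{c^2}2\epsilon_1\epsilon_2 .$$
By (4), $2c\sigma_*\epsilon\le(a^2-c^2)\epsilon_1+(b^2-c^2)\epsilon_2$. We combine this with (6), (8) and $r_1r_2-1=\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2$. The products $\epsilon_1\epsilon_2$ cancel, leaving
$$\log\mathcal B_\Xi(\theta)\le\kappa+\tfrac12(a^2\epsilon_1+b^2\epsilon_2)+\log w+\omega+O(\sqrt n\log n).\tag{9}$$

#### 2.1.3 Finding a matching mixture of decoupled exponentials

For $z=(h,u)$, set $\zeta=(a\sqrt{d_1}\,h,\ b\sqrt{d_2}\,u)$, so that $a\,h^Tx+b\,u^Ty=\zeta^T\bar\theta$. Also set
$$\Lambda(z)=\tfrac12\Big(|h|^2-n-n\log\frac{|h|^2}n\Big)+\tfrac12\Big(|u|^2-m-m\log\frac{|u|^2}m\Big).$$
Let $\rho$ be the law of $z$ under which $\zeta$ is centered Gaussian with covariance $C$. It is $\mathcal H$-invariant. The choice of $r$ gives $\mathrm{tr}_1C=a^2r_1$ and $\mathrm{tr}_2C=b^2r_2$. The matrix $W=C(I+C)^{-1}$ satisfies $W\bar S=C$, so
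$$\int e^{\zeta^T\bar\theta-|\zeta|^2/2}d\rho=\frac{e^{\bar\theta^TW\bar\theta/2}}{\sqrt{\det(I+C)}}=\frac{e^{(a^2r_1+b^2r_2)/2}}{\sqrt{\det(I+C)}}.\tag{10}$$

Tilt $\rho$ by the integrand in (10). Then $\zeta$ is Gaussian with mean $W\bar\theta$ and covariance $W\preceq I$, and
$$\mathbb E|\Pi_i\zeta|^2=\mathrm{tr}_i(W\bar SW+W)=\mathrm{tr}_iC.$$
By Chebyshev's inequality, at least half of (10) comes from an $\mathcal H$-invariant set $\Omega$ on which
$$|h|^2=n+a^2r_1+O(\sqrt n),\qquad |u|^2=m+b^2r_2+O(\sqrt n).$$
On $\Omega$ we have $\Lambda(z)=\frac12|\zeta|^2-\frac12\log\frac{\det R}{\det\Delta}+O(\sqrt n)$. Therefore
$$\log\int_\Omega e^{-\Lambda(z)}\mathcal D_z(\theta)\,d\rho\ge\kappa+\tfrac12(a^2\epsilon_1+b^2\epsilon_2)-O(\sqrt n).\tag{11}$$

By invariance, (11) remains true when the integral is replaced by the average over some single $\mathcal H$-orbit in $\Omega$. Every orbit meets a fixed coordinate subspace of dimension at most $4J+1$: keep up to two indices of each class in both $h$ and $u$, and one further coordinate of $u$ if $m>n$. Rounding to a $1/n$-grid in this subspace changes $\Lambda$ and $\log\mathcal D$ by $O(1)$.

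Let $\mathcal Z$ be the set of grid points with $\sqrt n\le|h|,|u|\le K\sqrt n$, for a large constant $K$. It has $e^{O(\sqrt n\log n)}$ elements and does not depend on $\theta$. From (9) and (11), for all $\theta\in\mathcal S$,
$$\mathcal B_\Xi(\theta)\le e^{O(\sqrt n\log n)}\,we^{\omega}\sum_{z\in\mathcal Z}e^{-\Lambda(z)}\int_{\mathcal H}\mathcal D_{gz}(\theta)\,dg.\tag{12}$$

### 2.2 Assembling the bounds

Fix a lattice norm. Let $\phi(\rho_1,\rho_2)$ be the mean of $\|\mathcal D_{h,u}\|$ when $h$ and $u$ are independent and uniform on spheres of radii $\rho_1$ and $\rho_2$. Evaluate (12) at $(V^Tx,U^Ty)$, take norms, and average over $U$ and $V$. This gives
$$\mathbb E\big[\|\mathcal B_G\|\,\big|\,\Xi\big]\le e^{O(\sqrt n\log n)}\,we^\omega\sum_{z=(h,u)\in\mathcal Z}e^{-\Lambda(z)}\phi(|h|,|u|).$$
By monotonicity of the norm, $\log\phi$ is $O(\sqrt n)$-Lipschitz. By the chi density and Stirling's formula, the lengths of two standard Gaussian vectors lie within $1$ of $|h|$ and $|u|$ with probability $e^{-\Lambda(z)+O(\sqrt n)}$. So each summand is at most $e^{O(\sqrt n)}\mathbb E\|\mathcal D\|$.

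It remains to show that $\mathbb E\,we^\omega\le e^{O(\sqrt n)}$. The function $w$ is the density of $G+c\,yx^T$, with $(x,y)\sim\gamma$, relative to the law of $G$. Mirsky's inequality states that $\sum_i|\sigma_i(A)-\sigma_i(A')|$ is at most the nuclear norm of $A-A'$. Hence
$$\mathbb E\,we^\omega\le\mathbb Ee^{\omega(G)}\int e^{c|x||y|/\sigma_*}d\gamma=O(1)\,\mathbb Ee^{\omega(G)}.$$
The same inequality shows that $\omega$ is 1-Lipschitz in the Frobenius norm.

Finally, $\sigma_i$ is at most the operator norm of the first $n-i+1$ columns of $G$. That norm has variance at most 1 and mean at most
$$\sqrt m+\sqrt{n-i+1}\le\sigma_*-(i-1)/\sigma_*,$$
where we used $\sigma_*\ge2\sqrt n$. Thus $\mathbb E\omega=O(\sqrt n)$, and concentration gives $\mathbb Ee^\omega\le e^{O(\sqrt n)}$. We have proved the following.

**Theorem 1.** *Assume (3) and (4). Uniformly over all finite $T\subset\mathcal S$ and all lattice norms,*
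$$\mathbb E\|\mathcal B\|\le e^{O(\sqrt n\log n)}\,\mathbb E\|\mathcal D\|.$$

## 3 A matching counterexample

Suppose now that the limit of $1/n$ times the matrix in (4) has a negative eigenvalue. For $0<\sigma<1+\sqrt{\bar m}$, put
$$Q(\sigma)=\begin{pmatrix}1+\bar c^2&-\bar c\sigma\\-\bar c\sigma&\bar m+\bar c^2\end{pmatrix}^{-1},\qquad Q_0=\begin{pmatrix}1+\bar a^2&0\\0&\bar m+\bar b^2\end{pmatrix}^{-1}.$$
The matrix $Q(\sigma)$ is positive definite, because
$$(1+\bar c^2)(\bar m+\bar c^2)-\bar c^2(1+\sqrt{\bar m})^2=(\bar c^2-\sqrt{\bar m})^2.$$
By assumption, $Q_0^{-1}-Q(\sigma)^{-1}$ is not positive semidefinite for $\sigma$ near $1+\sqrt{\bar m}$. So $Q(\sigma)\succeq Q_0$ fails there.

We can therefore choose $\xi\in\mathbb R^2$ and a closed interval $\mathcal J\subset(\sqrt{\bar m}-1,\sqrt{\bar m}+1)$ of positive length such that
$$v_-:=\max_{\sigma\in\mathcal J}\xi^TQ(\sigma)\xi<\xi^TQ_0\xi=:v_+ .$$
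After multiplying $\xi$ by a small constant, we have $v_-<\log(1+v_+)$.

Let $\varrho$ be the Marchenko–Pastur density of the singular values of $G/\sqrt n$, and let $\eta=\int_{\mathcal J}\varrho>0$. Choose $\eta'<\eta$ with
$$\eta v_-<\eta'\log(1+v_+),\tag{13}$$
and set $k=\lfloor\eta'n\rfloor$. For $V\in\mathbb R^{n\times k}$ and $U\in\mathbb R^{m\times k}$ with orthonormal columns, define
$$f_{V,U}(\theta)=\exp\Big(-\frac n2\big|\xi_1V^Tx+\xi_2U^Ty\big|^2\Big),\qquad \|F\|_\circ=\sup_{V,U}\int|F|f_{V,U}\,d\mu,$$
where $\mu$ is the uniform law on $\mathcal S$. Each block thus couples $k$ coordinates of $x$ to $k$ coordinates of $y$. The truncation of Section 2 applies to this norm as well.

### 3.1 Bounding $\mathbb E\|\mathcal D\|_\circ$ from above

Extend $\mathcal D$ off the spheres as $\exp\big(a\,h^Tx+b\,u^Ty-(a^2|x|^2+b^2|y|^2)/2\big)$. Let $\gamma_0$ be the centered Gaussian law with covariance $\Pi_1/n+\Pi_2/m$. The shell $1\le|x|,|y|\le1+1/n$ has $\gamma_0$-mass of order $1/n$. After truncation, projecting the shell onto $\mathcal S$ changes $\log(\mathcal Df_{V,U})$ by $O(1)$. Hence
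$$\int\mathcal Df_{V,U}\,d\mu\le O(n)\int\mathcal Df_{V,U}\,d\gamma_0 .$$

The measure $\mathcal D\,d\gamma_0$ has expected total mass one. It is a multiple of a Gaussian law with covariance $\Pi_1/(n+a^2)+\Pi_2/(m+b^2)$. Under that law, $\sqrt n(\xi_1V^Tx+\xi_2U^Ty)$ has covariance $(v_++o(1))I_k$ for every $V,U$. Whatever its mean, the average of $f_{V,U}$ is at most $(1+v_++o(1))^{-k/2}$. Thus
$$\log\mathbb E\|\mathcal D\|_\circ\le-\tfrac n2\eta'\log(1+v_+)+o(n).\tag{14}$$

### 3.2 Bounding $\mathbb E\|\mathcal B\|_\circ$ from below

Draw $\theta\sim\mu$ independently of $G$, and let $Y=(G+c\,yx^T)/\sqrt n$. Since $\mathcal B(\theta)$ is the density of the shift by $c\,yx^T$, any measurable choice of $V(Y)$ and $U(Y)$ gives
$$\mathbb E\|\mathcal B\|_\circ\ge\mathbb Ef_{V(Y),U(Y)}(\theta).\tag{15}$$
Let $(\lambda_i,v_i,u_i)$ be the singular triples of $Y$. We claim that, in probability,
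$$\sum_{\lambda_i\in\mathcal J}(\xi_1v_i^Tx+\xi_2u_i^Ty)^2\to\int_{\mathcal J}\xi^TQ(\sigma)\xi\,\varrho(\sigma)\,d\sigma\le\eta v_- .\tag{16}$$

To prove this, let $\hat Y=\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}$, and form $\hat G$ from $G/\sqrt n$ in the same way. Fix $z$ with $\operatorname{Im}z>0$. By the Marchenko–Pastur theorem, the normalized traces of the two diagonal blocks of $(z-\hat G)^{-1}$ converge to Stieltjes transforms $g_1,g_2$ satisfying
$$1/g_1=z-\bar mg_2,\qquad 1/g_2=z-g_1.$$
With $t=1/(g_1g_2)$, these equations give
$$1/g_1=(t+1)/z,\qquad 1/g_2=(t+\bar m)/z,\qquad z^2t=(t+1)(t+\bar m).$$

Let $\Theta$ be the matrix with columns $(x,0)$ and $(0,y)$. Since $x$ and $y$ are uniform and independent of $G$, we have $\Theta^T(z-\hat G)^{-1}\Theta\to\operatorname{diag}(g_1,g_2)$ in probability. The Woodbury identity then gives
$$\Theta^T(z-\hat Y)^{-1}\Theta\to\begin{pmatrix}1/g_1&-\bar c\\-\bar c&1/g_2\end{pmatrix}^{-1}=\frac Iz+\frac1{z(t-\bar c^2)}\begin{pmatrix}\bar m+\bar c^2&\bar cz\\\bar cz&1+\bar c^2\end{pmatrix}.$$

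Let $z$ tend to a point $\sigma\in(\sqrt{\bar m}-1,\sqrt{\bar m}+1)$. The quadratic equation for $t$ then has conjugate roots, so $|t|^2=\bar m$ and $|t-\bar c^2|^2=\det Q(\sigma)^{-1}$. Stieltjes inversion yields the spectral density
$$\frac{\operatorname{Im}t}{\pi\sigma}Q(\sigma)=-\frac{\operatorname{Im}g_1}{\pi}Q(\sigma)=\tfrac12\varrho(\sigma)Q(\sigma).$$
The eigenvector of $\hat Y$ for $\lambda_i$ is $(v_i,u_i)/\sqrt2$, so (16) follows.

By interlacing, $\mathcal J$ contains $(\eta+o(1))n\ge k$ of the $\lambda_i$ with probability tending to one. Use $k$ of the corresponding pairs $(v_i,u_i)$ as the columns of $V(Y)$ and $U(Y)$. Then (15) and (16) give
$$\log\mathbb E\|\mathcal B\|_\circ\ge-\tfrac n2\eta v_--o(n).\tag{17}$$

### 3.3 Passing to a nested norm

By (13), (14) and (17), the ratio of the two expectations is exponentially large. We now make three replacements.

- Replace $\mu$ by its image on a finite $1/n$-net $T$ of $\mathcal S$. After truncation, this changes both expectations by bounded factors.
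- Restrict $(V,U)$ to an $\varepsilon$-net in operator norm, of size $l\le(3/\varepsilon)^{k(n+m)}$. This costs a factor $e^{O(\varepsilon n)}$.
- Replace the maximum over the $l$ blocks by an $\ell_p$ sum. This costs at most $l^{1/p}$, which is below $e^{\varepsilon n}$ once $p/n$ exceeds a constant depending on $\varepsilon$.

Taking $\varepsilon$ small proves the next theorem.

**Theorem 2.** *Assume (3), and suppose that the limit of $1/n$ times the matrix in (4) is not positive semidefinite. Then there are $\delta,K>0$ and, for all large $n$, a family of $l\le e^{Kn^2}$ blocks such that the nested norm with $q=1$ and any $p\in[Kn,\infty]$ satisfies*
$$\mathbb E\|\mathcal B\|\ge e^{\delta n}\,\mathbb E\|\mathcal D\|.$$

**Corollary 1.** *Assume (3). The bound $\mathbb E\|\mathcal B\|\le e^{o(n)}\mathbb E\|\mathcal D\|$ holds uniformly over lattice norms if and only if*
$$\bar a,\bar b\ge\bar c\qquad\text{and}\qquad(\bar a^2-\bar c^2)(\bar b^2-\bar c^2)\ge\bar c^2(1+\sqrt{\bar m})^2 .$$

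*Proof.* Necessity is Theorem 2. If the condition holds, increasing $a$ and $b$ by $o(\sqrt n)$ ensures (4). After truncation this changes $\log\mathcal D$ by $o(n)$, so Theorem 1 applies. ∎

For $m=n$ and $a=b$, the threshold is $a^2=c^2+2c\sqrt n$.

The corollary also compares two statistical experiments, in the spirit of Blackwell [18]. Take a prior on $T$ and finitely many actions with nonnegative gains. Let $\mu_j$ be the prior times the gain of action $j$, and take $q=1$ and $p=\infty$. Then $\mathbb E\|\mathcal B\|$ is the best expected gain from observing the spiked matrix $G+c\,yx^T$. Likewise, $\mathbb E\|\mathcal D\|$ is the best expected gain from observing $h+ax$ and $u+by$. Corollary 1 says exactly when the two noisy vectors are as useful as the matrix, up to $e^{o(n)}$, in every such problem.

## 4 $a=b=c$ – arbitrary blocks

We return to the decoupled process of [1], which always violates (4). We show that a counterexample must be as large as the one in Theorem 2.

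### 4.1 $s\le1$ – an exact comparison

We need the following form of Kahane's interpolation [5].

**Lemma 1.** *Consider a nested norm with $1\le p\le q<\infty$ on any finite index set. Let $X,Y$ be centered Gaussian processes, let $\chi\ge0$, and suppose that $\mathbb E(X_i-X_{i'})^2\le\mathbb E(Y_i-Y_{i'})^2+\chi$ for all $i,i'$. Then*
$$\mathbb E\|e^{X-\mathbb EX^2/2}\|\le e^{q\chi/4}\,\mathbb E\|e^{Y-\mathbb EY^2/2}\|.$$

*Proof.* Take $X$ and $Y$ independent. Set $Z=\sqrt tX+\sqrt{1-t}\,Y$ and $L=e^{Z-\mathbb EZ^2/2}$. Put $\pi_j=\|L\|_j^p/\|L\|^p$, $\nu_j(i)=\mu_j(i)L_i^q/\|L\|_j^q$ and $\nu=\sum_j\pi_j\nu_j$. Differentiation shows that $A_{ii'}=L_iL_{i'}\partial_i\partial_{i'}\|L\|$ equals
$$\|L\|\Big[(q-1)\nu(i)\mathbf 1_{i=i'}-(q-p)\sum_j\pi_j\nu_j(i)\nu_j(i')-(p-1)\nu(i)\nu(i')\Big].$$
The rows of $A$ sum to zero. Its off-diagonal entries are nonpositive, and their absolute values sum to at most $q\|L\|$. Gaussian integration by parts gives
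$$\frac d{dt}\mathbb E\|L\|=\frac14\sum_{i\ne i'}\big[\mathbb E(X_i-X_{i'})^2-\mathbb E(Y_i-Y_{i'})^2\big]\,\mathbb E(-A_{ii'})\le\frac{q\chi}4\,\mathbb E\|L\|.$$
Integrating over $t$ finishes the proof. ∎

When $\chi=0$, taking limits extends the lemma to inner norms that are weighted maxima, for every $p\in[1,\infty]$.

The inequality $(|x||x'|-x^Tx')(|y||y'|-y^Ty')\ge0$, on which [1] rests, implies that for arbitrary vectors
$$\|yx^T-y'x'^T\|_F^2\le|y||y'|\,|x-x'|^2+|x||x'|\,|y-y'|^2+(|x||y|-|x'||y'|)^2.\tag{18}$$
Lemma 1 and (18) give (2) for arbitrary blocks when $s=p/q\le1$.

### 4.2 $s>1$ – a comparison on the exponential scale

Fix $q$ and $\varepsilon>0$, and first suppose that $\log l=o(n^2)$. Set $\tau=\varepsilon n$ and $\eta=4\tau^{-1/4}$. Let $\mathcal N$ be an $O(1/n)$-net in the product of the two unit balls. We choose it to consist of $e^{O(n\log n)}$ points $v=(v_1,v_2)$, with $|v_1|$ and $|v_2|$ multiples of $1/n$.

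Given $v$, write $\tilde x=x-v_1$ and $\tilde y=y-v_2$, and define the band
$$T_v=\{\theta\in T:\ |v_1^T\tilde x|\le\eta,\ |v_2^T\tilde y|\le\eta\}.$$
Let $\mathcal P_v$ be the set of probability measures $\nu$ on $T_v$ with $\|\int(\theta-v)(\theta-v)^Td\nu\|_F\le\eta^2$. The mean of such a measure is within $\eta$ of $v$.

#### 4.2.1 Localizing each block

We claim that for every probability measure $\nu_0$ on $T$ there are $v\in\mathcal N$ and $\nu\in\mathcal P_v$ with $\mathrm{KL}(\nu|\nu_0)\le7\tau$.

Following [15], let $\nu_t$ be the conditional law of $\theta\sim\nu_0$ given $\sqrt t\,\theta$ plus standard Gaussian noise. The standard Gaussian channel formulas are
$$\mathbb E\,\mathrm{KL}(\nu_t|\nu_0)\le\tfrac t2\mathbb E|\theta|^2=t,\qquad -\frac d{dt}\mathbb E\operatorname{tr}\operatorname{Cov}\nu_t=\mathbb E\|\operatorname{Cov}\nu_t\|_F^2 .$$
The trace is at most 2. By averaging over $t\le\tau$ and Markov's inequality, some realization $\nu'$ has $\mathrm{KL}(\nu'|\nu_0)\le3\tau$ and $\|\operatorname{Cov}\nu'\|_F^2\le6/\tau$.

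Take $v\in\mathcal N$ nearest to the mean of $\nu'$. The second moment matrix of $\nu'$ about $v$ has Frobenius norm at most $3/\sqrt\tau$, so $\nu'(T_v)\ge1/2$ by Chebyshev's inequality. Let $\nu$ be $\nu'$ conditioned on $T_v$. Conditioning at most doubles the second moment matrix, and $\mathrm{KL}(\nu|\nu_0)\le2(3\tau+\log2)$. This proves the claim.

Now define
$$\Phi_{j,v}(G)=\sup_{\nu\in\mathcal P_v}\Big[c\int\tilde y^TG\tilde x\,d\nu-\frac1q\mathrm{KL}(\nu|\mu_j)\Big],\qquad t_{j,v}=\mathbb E\Phi_{j,v},$$
omitting pairs $(j,v)$ for which the supremum is $-\infty$. Each $\Phi_{j,v}$ is Lipschitz with constant $c\eta^2=O(\varepsilon^{-1/2})$, and there are $e^{o(n^2)}$ pairs. So $\Phi_{j,v}\le t_{j,v}+\varepsilon n$ for all pairs, outside an event of probability $e^{-\Omega(n^2)}$ that we discard.

Apply the claim to the measure $\nu_0$ proportional to $e^{qc\,y^TGx}\mu_j$, and use (5). When $y^TGx$ is expanded about $v$, the two cross terms contribute at most $2c\eta\|G\|_{op}=o(n)$. Therefore
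$$\log\|\mathcal B\|_j\le\max_v\big[c\,v_2^TGv_1+t_{j,v}\big]-c^2/2+8\varepsilon n+o(n).\tag{19}$$

#### 4.2.2 Decoupling the centers and the bands

By the triangle inequality, at the cost of a factor $(n+1)^2$, it suffices to treat the maximum in (19) over $v$ with prescribed lengths $|v_1|=\rho_1$ and $|v_2|=\rho_2$. Let $z=(c\rho_2h,c\rho_1u)$. By (18) and Lemma 1 with inner maxima,
$$\mathbb E\Big\|\Big(\max_ve^{c\,v_2^TGv_1+t_{j,v}-c^2/2}\Big)_j\Big\|_{\ell_p}\le\mathbb E\Big\|\Big(\max_ve^{z^Tv+t_{j,v}-c^2(1+\rho_1^2\rho_2^2)/2}\Big)_j\Big\|_{\ell_p}.\tag{20}$$

Fix $z$. By (5) and Jensen's inequality,
$$z^Tv+t_{j,v}\le\eta|z|+\log\mathbb E_G\big\|\mathbf 1_{T_v}e^{z^T\theta+c\,\tilde y^TG\tilde x}\big\|_j .$$
On $T_v$ we have $|\tilde x|^2=1-\rho_1^2+O(\eta)$ and $|\tilde y|^2=1-\rho_2^2+O(\eta)$. Let $\mathcal D'$ be an independent decoupled exponential with parameters $c\sqrt{1-\rho_2^2}$ and $c\sqrt{1-\rho_1^2}$ in place of $a$ and $b$. Apply Lemma 1 to the single block $\mathbf 1_{T_v}e^{qz^T\theta}\mu_j$. By (18), we may take $\chi=O(n\eta)=o(n)$. This yields
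$$z^Tv+t_{j,v}\le\log\mathbb E'\|e^{z^T\theta}\mathcal D'\|_j+\tfrac{c^2}2(1-\rho_1^2)(1-\rho_2^2)+\eta|z|+o(n),$$
where $\mathbb E'$ averages over $\mathcal D'$.

The right side does not depend on $v$. Substitute it into (20), and move $\mathbb E'$ outside the $\ell_p$ norm by convexity. Then (20) is at most
$$e^{o(n)}\,\mathbb E\Big[e^{\eta|z|}\,\big\|e^{z^T\theta-c^2(\rho_1^2+\rho_2^2)/2}\,\mathcal D'\big\|\Big].$$
The process inside the norm has exactly the law of $\mathcal D$ with $a=b=c$. After truncation, $\eta|z|=o(n)$. Hence $\mathbb E\|\mathcal B\|\le e^{8\varepsilon n+o(n)}\mathbb E\|\mathcal D\|$, uniformly in $p$ and in the blocks. Finally, let $\varepsilon\to0$.

#### 4.2.3 Reducing the number of blocks when $s=o(n)$

Now let $l$ be arbitrary and $p=o(n)$. After truncation, $|\log\mathcal B|\le Kn$ for a constant $K$. Sample $l'=\lceil8e^{2Kpn}\rceil=e^{o(n^2)}$ indices $j_i$ independently with probabilities $\pi_j=\|1\|_j^p/\|1\|^p$, and set
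$$\|F\|_*^p=\frac1{l'}\sum_{i=1}^{l'}\frac{\|F\|_{j_i}^p}{\pi_{j_i}}.$$
This is a nested norm on the union of the sampled blocks.

Write $\mathbb E_*$ for the average over the sample. Then $\mathbb E_*\|F\|_*^p=\|F\|^p$, so $\mathbb E_*\|\mathcal D\|_*\le\|\mathcal D\|$. For $F=\mathcal B$, each summand is at most $e^{2Kpn}$ times its mean. By Chebyshev's inequality, $\|\mathcal B\|_*^p\ge\frac12\|\mathcal B\|^p$ with probability at least $1/2$. Thus $\mathbb E_*\|\mathcal B\|_*\ge\frac14\|\mathcal B\|$.

Applying the bound of Section 4.2.2 to $\|\cdot\|_*$ and averaging over the sample completes the proof of our last result.

**Theorem 3.** *Assume (3) with $a=b=c$, and fix $q\in[1,\infty)$. Consider any sequence of nested norms (1) with arbitrary blocks. If $p=o(n)$ or $\log l=o(n^2)$, then*
$$\mathbb E\|\mathcal B\|\le e^{o(n)}\,\mathbb E\|\mathcal D\|.$$
*For $q=1$, Theorem 2 shows that neither $o$ in the hypothesis can be replaced by $O$.*

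## 5 Conclusion

For unit vectors in the proportional regime, and up to subexponential factors, we have found how far the lifted comparison of [1] extends. With $q$ fixed, rows can be replaced by arbitrary blocks as long as $s=o(n)$ or there are $e^{o(n^2)}$ blocks. For $q=1$ and larger sizes, the blocks can follow a positive fraction of the singular vectors of $G$, and the comparison can fail exponentially. It is restored for all lattice norms exactly when the decoupled variances satisfy (4) in the limit.

We have not determined the worst exponential rate of failure below the threshold, the optimal error term in Theorem 1, or whether Theorem 3 is sharp for $q>1$. The min-max range $s<0$ of [1] does not correspond to a norm and is not covered.
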